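\documentclass{llncs}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{algpseudocode}
\usepackage{algorithm}

\begin{document}
\title{Parallel multiple selection \\ without splitters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We give a short proof of Nowicki's theorem on multiple selection in the
congested clique: if $n=\Theta(p^2)$ elements are spread evenly over $p$ nodes,
then the elements of any $r$ given ranks can be found deterministically in
$O(\log^*_{r+1}n)$ communication rounds and time $O(\frac np\log(r+1))$.

The nodes deal their elements to each other like cards, once along the rows and
once along the columns of a grid. After that each node can tell by itself which
of its elements to drop, and all nodes drop equally many. No splitters, global
counts or preprocessing are needed. The only outside result used in the proof
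is sequential linear time selection.
\end{abstract}

\section{Introduction}
A parallel selection algorithm usually makes its processors agree on some
splitters, count the elements between them, and share out the elements that
survive. We show that the $O(\log^*_{r+1}n)$ round bound of
Nowicki~\cite{Nowicki}, for $n=\Theta(p^2)$ elements on a clique of $p$ nodes,
needs none of this coordination. It is enough to mix the data until every node
holds a faithful miniature of the whole set.

\subsection{Complexity measurements}
We use the two measures of~\cite{Nowicki}:
\begin{itemize}
\item \emph{rounds}, the number of communication rounds;
\item \emph{time}, the largest number of operations done by a node in a round,
summed over the rounds.
\end{itemize}
We charge one operation for a comparison, for an arithmetic step on
$O(\log n)$-bit integers, and for each message sent or received. Elements are
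only copied and compared.

\subsection{About the multiple selection problem}
The input is a set $S$ of $n$ ordered elements and a set
$K\subseteq\{1,\dots,n\}$ of $r\ge1$ ranks. The task is to find the elements of
$S$ that have these ranks. Over all inputs with given $n$ and $r$, the worst
case sequential cost is $\Theta(n\log(r+1))$~\cite{DobkinMunro}. As
in~\cite{Nowicki}, an algorithm on $p$ nodes is therefore called \emph{time
optimal} if it takes time $O(\frac np\log(r+1))$. We write $\log^*_b n$ for the
least $\ell$ such that the power tower $b\uparrow\uparrow\ell$ is at least $n$.

\section{Previous and related results}
\subsection{PRAM and BSP models}
Cole~\cite{Cole} gave an EREW PRAM selection algorithm with linear work and
$O(\log n\log^*n)$ steps. In the BSP model, Tiskin~\cite{Tiskin} used regular
sampling to obtain deterministic time optimal selection in $O(\log\log p)$
rounds.

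\subsection{Congested clique}
Theorem~\ref{main} below is due to Nowicki~\cite{Nowicki}, and his is the only
earlier proof we know. A phase of his algorithm takes local regular samples,
sorts their union with Lenzen's algorithm~\cite{Lenzen}, samples again,
broadcasts the resulting splitters, adds up the sizes of the intervals between
them, and rebalances the survivors. These phases alone are not time optimal, so
a separate preprocessing algorithm runs first.

From~\cite{Tiskin,Nowicki} we keep the idea that a smaller set can be split
more finely, and from~\cite{Nowicki} the tower growth of the splitting and the
final sort. The phase itself is replaced. Ours involves no distributed sorting,
and all set sizes in it are known in advance. Its costs decrease geometrically,
so one loop gives both bounds, for one rank or many.

Two small tools also come from this model. Lemma~\ref{route} is an explicit
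case of the two round routing of known patterns~\cite[Corollary~3.3]{Lenzen}.
Moving $N$ elements to a subclique of $\sqrt N$ nodes was used for sorting by
Pemmaraju and Sardeshmukh~\cite{PS}.

\subsection{Sorting by row and column operations}
Dealing out sorted data is the basic step of Leighton's
columnsort~\cite{Leighton} and of the sort-and-unshuffle technique of Kaufmann,
Sibeyn and Suel~\cite{KSS}. Lemma~\ref{classes} is their idea, with local
sorting replaced by a cheaper split into blocks. Our contribution is its use
for time optimal selection.

\section{Congested clique model}\label{model}
There are $p$ numbered nodes. In a round, each node may send each other node
one message, which holds $O(1)$ elements and $O(\log n)$ further bits. The
problem is set up as in~\cite{Nowicki}:
\begin{itemize}
\item $n=\Theta(p^2)$, and all nodes know $n$, $p$ and $r$;
\item no node starts with more than $n/p+1$ elements of $S$;
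\item if $r\le n/p$, all nodes know $K$; otherwise $K$ is distributed like $S$;
\item each requested element must be reported by some node.
\end{itemize}

Let $q\ge8$ be a power of two. The \emph{$q$-grid} consists of nodes
$0,\dots,q^2-1$, where node $aq+b$, for $0\le a,b<q$, is written $(a,b)$ and
lies in row $a$ and column $b$. All links of the clique remain available. A set
\emph{fills} the $q$-grid if it consists of $q^4$ distinct elements, $q^2$ in
each node.

We may assume that $S$ fills a $q_0$-grid with $q_0^2=\Theta(n/p)$. Indeed,
take the least power of two $q_0\ge8$ with $q_0^2\ge\max(p,n/p+1)$. Each real
node simulates $O(1)$ grid nodes and gives its input to one of them, which
costs a constant factor in rounds and time. We pad with elements $+\infty$ and
break ties by initial position.

\section{Dealing in parallel}
\subsection{Exchange of elements}
\begin{lemma}\label{route}
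Let $c$ be a constant positive integer. If every node of the $q$-grid has $cq$
elements for each node of its row, they can all be delivered in $2c$ rounds and
time $O(q^2)$. The same holds for columns.
\end{lemma}
\begin{proof}
It suffices to treat $c=1$. For $0\le s<q$, send the $s$-th element from
$(a,b)$ to $(a,b')$ through the relay $((b+b')\bmod q,\,s)$. The relay together
with either endpoint determines $a,b,b',s$, so no link carries two elements in
the same direction in one round.\qed
\end{proof}

\subsection{Approximate sorting}
If $h$ divides $|A|$, cutting the sorted order of a set $A$ into $h$ equal
parts gives its \emph{blocks}, numbered $1,\dots,h$. An element $x\in A$ lies
in block $\lceil hF_A(x)\rceil$, where
\[
F_A(x)=\frac{|\{y\in A: y\le x\}|}{|A|}.
\]
A median can be found deterministically in linear time~\cite{BFPRT}. So if
$h\ge2$ is a power of two, repeated halving finds the blocks, as unsorted sets,
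in time $O(|A|\log h)$.

\begin{lemma}\label{classes}
Let $h$ be a power of two with $2\le h\le q$, and let $c$ be a constant
positive integer. Let a set $T$ be stored in the whole $q$-grid, or in one of
its rows, with $cq^2$ elements per node. In $O(1)$ rounds and time
$O(q^2\log h)$ we can partition $T$ into \emph{classes} $C_1,\dots,C_h$ so that
\begin{itemize}
\item each of these nodes holds exactly $cq^2/h$ elements of each class;
\item if an element of $C_i$ lies in block $j$ of $T$, then $|i-j|\le2$.
\end{itemize}
In the case of rows, all rows can do this at once, each with its own set.
\end{lemma}
\begin{proof}
In a \emph{row deal}, each node splits its set $A$ into $h$ blocks and gives
each node of its row a packet consisting of a $1/q$ share of every block. This
is possible as $q$ divides the block size $cq^2/h$, and Lemma~\ref{route}
delivers the packets. A \emph{column deal} is defined likewise. We do a row
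deal and then, if $T$ occupies the whole grid, a column deal. Finally each node
splits its new set into $h$ blocks, and $C_i$ is the union of the $i$-th
blocks. The cost and the first property are clear.

Fix $x$. Every block of $A$ makes up a fraction $1/h$ both of $A$ and of a
packet $P$ taken from $A$. At most one block contains both elements $\le x$ and
elements $>x$. Hence $|F_P(x)-F_A(x)|\le1/h$. A node receives packets of equal
size, so a deal replaces its value of $F(x)$ by the average over its row or
column, up to an error of $1/h$. The average of the row averages is the average
over the grid. Thus in both cases the final set $B$ of every node satisfies
\[
|F_B(x)-F_T(x)|\le 2/h .
\]
For $x\in B$, the numbers $i=\lceil hF_B(x)\rceil$ and
$j=\lceil hF_T(x)\rceil$ therefore differ by at most $2$.\qed
\end{proof}

\subsection{Dropping classes}
For $I\subseteq\{1,\dots,h\}$ put $T_I=\bigcup_{i\in I}C_i$. The element of
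rank $k$ lies in block $j=\lceil kh/|T|\rceil$ of $T$. We say that $I$
\emph{covers} $k$ if it contains every $i\in\{1,\dots,h\}$ with $|i-j|\le2$.

\begin{lemma}\label{rank}
If $I$ covers $k$, then the element $x$ of rank $k$ in $T$ belongs to $T_I$,
and its rank there is
\begin{equation}\label{newrank}
k-\frac{|T|}{h}\cdot\bigl|\{1,\dots,j-1\}\setminus I\bigr| .
\end{equation}
\end{lemma}
\begin{proof}
By Lemma~\ref{classes}, $x\in T_I$. Let $i\notin I$. If $i<j$, then
$i\le j-3$, so $C_i$ lies in blocks before block $j$ and all its $|T|/h$
elements are smaller than $x$. If $i>j$, they are all larger by symmetry.\qed
\end{proof}
Formula~\eqref{newrank} does not depend on the elements, so a node can evaluate
it without communication.

\section{Reducing the problem}
\subsection{One phase}
\begin{lemma}\label{shrink}
Let $T$ fill the $q$-grid, whose nodes all know $r$ requested ranks. Let $t$ be
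a power of two with $t\ge5r$ and $t^5\le q$. In $O(1)$ rounds and time
$O(q^2\log t)$ we can fill the $(q/t)$-grid with a subset of $T$ that contains
the requested elements, so that its nodes know their new ranks.
\end{lemma}
\begin{proof}
Note that $q/t\ge t^4\ge8$. Apply Lemma~\ref{classes} with $h=t^5$. Each node
lists the at most $5r$ indices needed to cover the requested ranks, and adds
the smallest unused indices until it has a set $I$ of exactly $t$ indices. It
drops the other classes and updates the ranks by~\eqref{newrank}. With a table
of prefix counts of $I$, the index calculations take time $O(h+r)=O(q)$.

Now $|T_I|=(q/t)^4$, and each node holds $m=q^2/t^4$ elements. Node $v$ numbers
them $vm,\dots,vm+m-1$ and sends element $\ell$ to node $\ell\bmod(q/t)^2$.
This fills the $(q/t)$-grid, and it takes one round because
$m\le(q/t)^2$.\qed
\end{proof}

\subsection{Sorting what is left}
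Constant round sorting is due to Lenzen~\cite{Lenzen}. To keep the proof
self-contained, we derive it from the same lemmas.

\begin{lemma}\label{sort}
A set filling the $q$-grid can be sorted in $O(1)$ rounds and time
$O(q^2\log q)$, so that node $v$ holds the elements of ranks
$vq^2+1,\dots,(v+1)q^2$ in order.
\end{lemma}
\begin{proof}
We use Lemma~\ref{classes} twice, with $h=q$. A run of at most $|T|/q$
consecutive ranks meets at most two blocks of $T$, so an interval $I$ of six
indices covers it. By~\eqref{newrank}, it becomes a known run of consecutive
ranks in $T_I$.

First form classes on the whole grid. For each row $a$, take six classes
covering the $q^3$ ranks due to that row. Every node sends copies of its $6q$
elements of these classes along its column to row $a$ (Lemma~\ref{route}). Each
row now stores $6q^2$ elements per node.

Next form classes within each row. For each node, take six classes of its row
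covering the $q^2$ ranks due to it. Every node of the row sends it copies of
its $36q$ elements of these classes (Lemma~\ref{route}). The node sorts the
$36q^2$ elements received and reads off its run.\qed
\end{proof}

\section{Multiple selection without splitters}
\subsection{Algorithm}
Algorithm~\ref{alg} handles $r\le n/p$. Only the nodes of the current grid take
part in a phase. Larger $r$ will be handled by sorting alone.

\begin{algorithm}
\caption{Multiple selection without splitters}\label{alg}
\begin{algorithmic}[1]
\State $q\gets q_0$;\quad $t\gets$ the least power of two that is at least $5r$
\While{$t^5\le q$}
  \State pass from the $q$-grid to the $(q/t)$-grid
  \Comment{Lemma~\ref{shrink}}
  \State $q\gets q/t$;\quad $t\gets t^t$
\EndWhile
\State sort the remaining elements \Comment{Lemma~\ref{sort}}
\State each node scans the current ranks and reports the requested elements it holds
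\end{algorithmic}
\end{algorithm}

The nodes store $\log t$ in place of $t$, so that its last value also fits in
$O(\log n)$ bits.

\subsection{Analysis of Algorithm~\ref{alg}}
\begin{theorem}[Nowicki]\label{main}
In the model of Section~\ref{model}, where $n=\Theta(p^2)$, multiple selection
with any number $1\le r\le n$ of ranks can be solved deterministically in
$O(\log^*_{r+1}n)$ rounds and time $O(\frac np\log(r+1))$. In particular,
selection of one element takes $O(\log^*n)$ rounds and time $O(n/p)$.
\end{theorem}
\begin{proof}
Let $r\le n/p$. Algorithm~\ref{alg} is correct by Lemmas~\ref{shrink}
and~\ref{sort}. Let $q_i,t_i$ be the values of $q,t$ after $i$ phases, and let
$L$ be the number of phases.

\emph{Rounds.} Since $t_0\ge r+1$ and $t_{i+1}=t_i^{t_i}$, we have
$t_i\ge(r+1)\uparrow\uparrow(i+1)$. A phase runs only if $t_i^5\le q_0$, and
$q_0=\Theta(n^{1/4})$. Hence $L=O(\log^*_{r+1}n)$, and there are $O(L+1)$
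rounds.

\emph{Time.} Put $w_i=q_i^2\log t_i$. The phase on the $q_i$-grid costs
$O(w_i)$. The sort costs $O(q_L^2\log q_L)=O(w_L)$, because $q_L<t_L^5$.
Moreover,
\[
w_{i+1}=\frac{q_i^2}{t_i^2}\cdot t_i\log t_i=\frac{w_i}{t_i}\le\frac{w_i}{8}.
\]
Together with the final scan, the total is
$O(w_0+r)=O(\frac np\log(r+1))$.

Now let $r>n/p$. Then $\log q_0=O(\log(r+1))$, so we can afford to sort both
$S$ and $K$ by Lemma~\ref{sort}, padding $K$ with $+\infty$. Each node then
sends its $i$-th member of $K$, for $0\le i<q_0^2$ and ignoring the padding, to
node $i$. That node forwards it to the node holding the element of this rank.
The ranks bound for any one node occupy at most $q_0^2$ consecutive positions
of the sorted $K$, so they use different relays. Thus two more rounds and time
$O(q_0^2)$ suffice.\qed
\end{proof}

\subsection{Trade-off between time and rounds}
For $2\le b\le n$, start instead from the least power of two
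$t_0\ge\max(5r,b)$. The same analysis gives $O(\log^*_b n)$ rounds and time
$O(\frac np\log(r+b))$. For $r=1$ and $b=2^\phi$ this is the trade-off
of~\cite{Nowicki}.

\section{Summary}
After a row deal and a column deal, the local block number of an element is
within two of its global block number. This one fact gives both the reduction
phase and the final sort, and Nowicki's theorem follows by summing a geometric
series. For $r\le n/p$ the resulting communication pattern depends only on $n$,
$p$ and $r$. Our argument does not decide whether deterministic, comparison
based, time optimal selection is possible in a constant number of rounds.

\begin{thebibliography}{9}

\bibitem{Nowicki}
K.~Nowicki. Parallel multiple selection by regular sampling.
arXiv:1611.05549, 2016.

\bibitem{DobkinMunro}
D.~Dobkin and J.~I. Munro. Optimal time minimal space selection algorithms.
\emph{J. ACM} 28(3):454--461, 1981.

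\bibitem{Cole}
R.~Cole. An optimally efficient selection algorithm.
\emph{Inform. Process. Lett.} 26(6):295--299, 1988.

\bibitem{Tiskin}
A.~Tiskin. Parallel selection by regular sampling.
In \emph{Euro-Par 2010}, LNCS 6272, pages 393--399.

\bibitem{Lenzen}
C.~Lenzen. Optimal deterministic routing and sorting on the congested clique.
In \emph{PODC 2013}, pages 42--50. arXiv:1207.1852.

\bibitem{PS}
S.~V. Pemmaraju and V.~B. Sardeshmukh. Super-fast MST algorithms in the
congested clique using $o(m)$ messages. arXiv:1610.03897, 2016.

\bibitem{Leighton}
T.~Leighton. Tight bounds on the complexity of parallel sorting.
\emph{IEEE Trans. Comput.} C-34(4):344--354, 1985.

\bibitem{KSS}
M.~Kaufmann, J.~F. Sibeyn and T.~Suel. Derandomizing algorithms for routing and
sorting on meshes. In \emph{SODA 1994}, pages 669--679.

\bibitem{BFPRT}
M.~Blum, R.~W. Floyd, V.~Pratt, R.~L. Rivest and R.~E. Tarjan. Time bounds for
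selection. \emph{J. Comput. System Sci.} 7(4):448--461, 1973.

\end{thebibliography}
\end{document}
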